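# The sketching complexity of one-pass tensor-train approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor in $\mathbb R^{n\times\cdots\times n}$ of order $d\ge3$ and tensor-train (TT) rank $r$ is described by $O(dnr^2)$ numbers. In this paper, we determine how many random linear measurements are needed to approximate an arbitrary tensor, with probability $2/3$, to within $1+\epsilon$ times the best squared Frobenius error at TT rank $r$. The answer is $\Theta(dnr^2\log(d)/\epsilon)$ when $r\le n$, $\epsilon^2\ge dnr^2\log(d)/n^d$, the output may have TT rank $2r$, and the recovery time is unrestricted. We also give a polynomial-time algorithm, SMTT, that reads the entries once in any fixed order and returns a factored approximant of TT rank $O(dr/\epsilon)$. In exact arithmetic, its total memory is $O(dnr^2\log^2(d)/\epsilon)+\mathrm{poly}(d,r,1/\epsilon)$. Once $n$ exceeds a polynomial in $d$, $r$, and $1/\epsilon$, this is within a factor $O(\log d)$ of the lower bound for linear sketches.

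## 1. Introduction

Tensors that arise from simulations and discretized functions are often too large to store, and their entries can be expensive to generate twice. The tensor-train (TT) format [12] replaces the $n^d$ entries of $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ by $d$ cores of size at most $r\times n\times r$. Its storage is linear in both $d$ and $n$, and one would like the memory needed to find it to scale in the same way. Writing $\mathbb T_r$ for the tensors of TT rank at most $r$, we seek $\tilde{\mathcal X}$ such that
$$
\|\mathcal X-\tilde{\mathcal X}\|^2\le(1+\epsilon)\min_{\mathcal T\in\mathbb T_r}\|\mathcal X-\mathcal T\|^2, \tag{1.1}
$$
where $\|\cdot\|$ is the Frobenius norm. Throughout, $d\ge3$, $n\ge2$, and $0<\epsilon\le1$. We access $\mathcal X$ through a *linear sketch*, that is, a list of random linear measurements chosen independently of $\mathcal X$. Such a sketch can be accumulated in one pass and summed across processors.

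For $n\times n$ matrices, the memory needed for rank-$r$ approximation is well understood. The leading term is $nr/\epsilon$, and it is attained up to an additive $\mathrm{poly}(r/\epsilon)$ [3, 7]. There is a similar upper bound for canonical polyadic (CP) approximation of third-order tensors [17]. At high order, the difficulty is that errors accumulate. If each mode is learned from its own measurements, the usual analysis asks for accuracy $\epsilon/d$ in each one, and the count becomes quadratic in $d$.

Shi, Ruth, and Townsend [16] showed that TT cores can be assembled from independent sketches of the unfoldings. Their two-sided one-pass method stores $O(rn^{\lceil d/2\rceil})$ numbers. Kressner, Vandereycken, and Voorhaar [9] reduced the sketch to $O(dnr^2)$ numbers, and their method extends to tree networks [4]. The quasi-optimality factors proved for these methods grow with $d$, as do those for randomized rounding with structured sketches [6]. Mahankali, Woodruff, and Zhang [11] achieve (1.1) in polynomial time with TT rank $O(dr\log(d)/\epsilon)$, using arrays of total size at least of order $d^3nr^2/\epsilon^2$.

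In this paper, we show that the modes can share their measurements, so that the leading cost is nearly linear in $d$. Each result below concerns success probability $2/3$ for every fixed $\mathcal X$.

- **Shared-Measurement TT Sketching (SMTT).** This one-pass algorithm achieves (1.1) in polynomial time, in exact arithmetic, with memory
$$O\!\left(dnr^2\log^2(d)/\epsilon\right)+\mathrm{poly}(d,r,1/\epsilon).$$
The bound includes the random seeds and the recovery. The output has TT rank $O(dr/\epsilon)$, and its cores are stored in factored form (Theorems 3.5 and 4.1).

- **A sketch of optimal size.** With unrestricted recovery time, $O(dnr^2\log(d)/\epsilon)$ measurements achieve (1.1) with TT rank $2r$ (Theorem 5.1).

- **A matching lower bound.** If $r\le n$ and $\epsilon^2\ge dnr^2\log(d)/n^d$, then every linear sketch needs $\Omega(dnr^2\log(d)/\epsilon)$ measurements, whatever the format of its output (Theorem 5.2). In particular, the factor $\log d$ beyond the parameter count is necessary.

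The additive polynomial for SMTT has high degree, and its near-optimality holds only when $n$ is large enough for the first term to dominate. We do not know whether this polynomial, or the second factor of $\log d$, can be removed in polynomial time.

The main new idea is to replace every mode by a compressed copy together with a faint uncompressed copy of weight $\gamma$. Consider the parts of the resulting tensor that leave the currently known subspaces in exactly one mode. They are mutually orthogonal, and one set of measurements estimates all $d$ of them. This improves the subspaces enough to double $\gamma$, and $O(\log d)$ doublings suffice. The geometric schedule is reminiscent of subsampling in sparse recovery, and the gradual shrinking in its analysis is reminiscent of Frequent Directions [10].

Section 2 collects notation and sketching tools. In Section 3, we develop SMTT and prove its accuracy, and in Section 4 we count its memory and operations. Section 5 determines the optimal number of measurements.

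## 2. Tensor notation, TT truncation, and dimension reduction maps

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $0<\delta,\eta<1$. A parameter is *large enough* if it exceeds a fixed polynomial in $d$, $r$, $1/\delta$, $1/\eta$, and the other rank parameters in the statement. Such polynomials never involve the mode sizes or the tensors.

### 2.1. Tensor notation

The unfolding $Z_j$ of a tensor $\mathcal Z$ has its rows indexed by the first $j$ modes. The matricization $Z_{(j)}$ has its rows indexed by mode $j$. A matrix attached to a mode, or to a group of modes, acts as the identity on the others. Bold letters denote products over all modes, as in $\mathbf A\mathcal Z=\mathcal Z\times_1A_1\cdots\times_dA_d$. We write $\|\cdot\|_2$ for the spectral norm and $B^+$ for the pseudoinverse. Distances are in the Frobenius norm.

For any mode sizes, $\mathbb T_s$ consists of the tensors whose unfoldings have rank at most $s$. This set is preserved by mode products, and the matricizations of its elements have rank at most $s^2$. We measure correlation with low-rank tensors by
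$$\|\mathcal Z\|_{[s]}=\max\{\langle\mathcal Z,\mathcal W\rangle:\mathcal W\in\mathbb T_s,\ \|\mathcal W\|\le1\}.$$
For matrices, $|\langle B,W\rangle|\le\sqrt{\operatorname{rank}W}\,\|B\|_2\|W\|$. Hence,
$$
\|\mathcal Z\|_{[s]}\le\min\{\|\mathcal Z\|,\ \sqrt s\|Z_j\|_2,\ s\|Z_{(j)}\|_2\},\qquad
\|\mathbf A\mathcal Z\|_{[s]}\le\|\mathcal Z\|_{[s]}\prod_j\|A_j\|_2. \tag{2.1}
$$
If a matrix $B$ is within $\tau$ of a matrix of rank at most $k$, then
$$\sigma_{h+1}(B)\le\tau\sqrt{2/h},\qquad h\ge2k. \tag{2.2}$$

### 2.2. Tensor-train truncation

TTSVD [12] with rank cap $\ell$ produces nested orthogonal projectors $I=\Pi_0\succeq\Pi_1\succeq\cdots\succeq\Pi_{d-1}$ from a tensor $\mathcal Y$. The projector $\Pi_j$ acts on the first $j$ modes. It keeps the leading $\ell$ left singular vectors of the $j$th unfolding of $\Pi_{j-1}\mathcal Y$, omitting those with singular value zero. The output is $\Pi_{d-1}\mathcal Y\in\mathbb T_\ell$. When $\mathcal Y$ is given in TT format, this takes polynomial time.

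**Lemma 2.1.** *Let $\mathcal T\in\mathbb T_r$, $\ell\ge2r$, and $\alpha=\sqrt{2d/\ell}\,\|\mathcal Y-\mathcal T\|$.*

*(a) If $W_1,\dots,W_j$ have rank at most $s$, then $|\langle(I-\Pi_j)\mathcal Y,\mathcal W\rangle|\le\sqrt s\,\alpha\|(I-\Pi_j)\mathcal W\|$.*

*(b) Every tensor $\mathcal Z$ satisfies*
$$\|\mathcal Z-\Pi_{d-1}\mathcal Y\|^2\le\|\mathcal Z-\mathcal T\|^2+\big(\|\mathcal Z-\mathcal Y\|_{[\ell+r]}+\sqrt r\,\alpha\big)^2.$$

*Proof.* The projectors $\Pi_{i-1}-\Pi_i$ are mutually orthogonal. By (2.2), the $i$th unfolding of $(\Pi_{i-1}-\Pi_i)\mathcal Y$ has spectral norm at most $\alpha/\sqrt d$. That of $(\Pi_{i-1}-\Pi_i)\mathcal W$ has rank at most $s$. Summing their inner products over $i\le j$ and using Cauchy–Schwarz gives (a).

For (b), let $\mathcal Y'=\Pi_{d-1}\mathcal Y$ and $\mathcal W=\mathcal T-\mathcal Y'$, and let $\beta$ be the sum in parentheses. We have $(I-\Pi_{d-1})\mathcal W=(I-\Pi_{d-1})\mathcal T$, so (a) applied to $\mathcal T$ gives $\langle\mathcal Z-\mathcal Y',\mathcal W\rangle\le\beta\|\mathcal W\|$. Therefore,
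$$\|\mathcal Z-\mathcal Y'\|^2-\|\mathcal Z-\mathcal T\|^2=2\langle\mathcal Z-\mathcal Y',\mathcal W\rangle-\|\mathcal W\|^2\le\beta^2.\qquad\square$$

### 2.3. Dimension reduction maps

Random tensor trains whose rank is proportional to the order have moments comparable to those of Gaussian vectors [1, 5, 6, 14]. We use the following version. A *sign train* of order $t\le d$ has entries
$$g_{i_1\dots i_t}=b^{-(t-1)/2}\,\Gamma_1(i_1)\cdots\Gamma_t(i_t),\qquad b=12d,$$
where the factors have sizes $1\times b,\ b\times b,\dots,b\times1$ and independent uniform $\pm1$ entries. For $t=1$ it is a vector of signs.

**Lemma 2.2.** *A sign train satisfies $\mathbb E\langle g,\mathcal Z\rangle^2=\|\mathcal Z\|^2$ and $\mathbb E\langle g,\mathcal Z\rangle^8\le300\|\mathcal Z\|^8$.*

*Proof.* Contract the cores with $\mathcal Z$ in order. Each of the first $t-1$ steps multiplies a reshaping $B$ of the current array by a fresh sign matrix $\Phi$ with $b$ rows, scaled by $b^{-1/2}$. The last step is an inner product with a sign vector. Every step preserves the expected squared norm.

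Even moments of sign sums are bounded by the corresponding Gaussian moments. Thus a unit vector $x$ satisfies $\mathbb E\|\Phi x\|^8\le\mathbb E(\chi_b^2/b)^4\le e^{12/b}$. Minkowski's inequality in $L^4$, applied to the squared column norms, gives $\mathbb E\|\Phi B\|^8\le e^{12/b}\|B\|^8$. The last step contributes a factor of at most $105$, and $105e<300$. $\square$

We call a random matrix $J$ a *$p$-DRM* (dimension reduction map) if
$$\mathbb EJ^TJ=I,\qquad\mathbb E\big(x^T(J^TJ-I)y\big)^2\le\frac{18}p\|x\|^2\|y\|^2\quad\text{for all }x,y. \tag{2.3}$$
The *standard* $p$-DRM has $p$ independent sign trains as its rows, scaled by $p^{-1/2}$. It satisfies (2.3) by Lemma 2.2. Summing (2.3) over columns, and using Minkowski's inequality for the variance, we obtain
$$\mathbb E\|B^T(J^TJ-I)B'\|^2\le\frac{18}p\|B\|^2\|B'\|^2,\qquad\operatorname{Var}\big(\|JB\|^2\big)\le\frac{18}p\|B\|^4. \tag{2.4}$$
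It also follows from (2.3) that, for a $p$-DRM $G$ and fixed matrices $A$ and $B$,
$$A^TA+B^TB=I\quad\Longrightarrow\quad\begin{bmatrix}A\\GB\end{bmatrix}\text{ is a }p\text{-DRM}. \tag{2.5}$$

**Lemma 2.3.** *Let $J_1,\dots,J_t$ be independent $p$-DRMs, where $t\le d$, and fix $\mathcal Z$. For $p$ large enough, each of the following holds with probability at least $1-\delta$.*

*(a) If the $J_i$ act on distinct modes, then $\|J_1\cdots J_t\mathcal Z\|\le2\|\mathcal Z\|$.*

*(b) Let $J_i$ act on any group of modes, and let $H_i$ be a fixed matrix with at most $h$ orthonormal columns in the space of that group. Set $P_i=H_iH_i^T$, $D_i=H_i(J_iH_i)^+$, and $O_i=D_iJ_i$. Then every $J_iH_i$ has full column rank, $\prod_i\|D_i\|_2\le2$, and*
$$\|O_1\cdots O_t\mathcal Z-P_1\cdots P_t\mathcal Z\|\le\eta\sum_i\|(I-P_i)\mathcal Z\|.$$

*Proof.* By (2.4), each map increases the squared norm by more than a factor $1+1/d$ with conditional probability at most $18d^2/p$. This proves (a).

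For (b), let $\mathsf E_i$ be the event $\|H_i^TJ_i^TJ_iH_i-I\|_2\le1/(2d)$. By (2.4), all these events hold with probability at least $1-\delta/2$. On $\mathsf E_i$, we have $\|D_i\|_2^2\le1+1/d$ and
$$O_i-P_i=H_i(H_i^TJ_i^TJ_iH_i)^{-1}H_i^T(J_i^TJ_i-I)(I-P_i).$$
Put $\Delta_i=\mathbf 1_{\mathsf E_i}(O_i-P_i)$, $O_i'=P_i+\Delta_i$, and $\mu^2=72h/p$. For fixed $\mathcal W$, (2.4) gives $\mathbb E\|\Delta_i\mathcal W\|^2\le\mu^2\|(I-P_i)\mathcal W\|^2$, and hence $\mathbb E\|O_i'\mathcal W\|^2\le(1+\mu)^2\|\mathcal W\|^2$. Now expand
$$O_1'\cdots O_t'-P_1\cdots P_t=\sum_iO_1'\cdots O_{i-1}'\Delta_iP_{i+1}\cdots P_t.$$
Let $\rho=\sum_i\|(I-P_i)\mathcal Z\|$. Telescoping $I-P_{i+1}\cdots P_t$ shows that $\|(I-P_i)P_{i+1}\cdots P_t\mathcal Z\|\le\rho$. By independence, the displayed operator applied to $\mathcal Z$ has root mean square norm at most $d(1+\mu)^d\mu\rho$. Markov's inequality completes the proof. $\square$

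Next, we give a version of the randomized range finder [8] that needs only a small Gaussian matrix.

**Lemma 2.4.** *Let $B$ be within $\tau$ of a matrix of rank at most $k$, and let $\kappa\ge2k\ge2$. Set $\Omega=J^T\Gamma$, where $J$ is a standard $p$-DRM and $\Gamma$ is an independent $p\times2\kappa$ standard Gaussian matrix. Let $P$ be the orthogonal projector onto the range of $B\Omega$. For $p$ large enough, with probability at least $1-\delta$,*
$$\|(I-P)B\|\le\frac{C\tau}{\delta^2},\qquad\|(I-P)B\|_2\le\frac{C\tau}{\delta^2\sqrt\kappa}.$$

*Proof.* Write $B=B_1+B_2$, where $B_1$ is the rank-$\kappa$ truncated SVD, and let $V$ be an orthonormal basis of its row space. By (2.2) and (2.4), with probability at least $1-\delta/4$,
$$\sigma_{\min}(JV)\ge\tfrac12,\qquad\|B_2J^T\|\le2\tau,\qquad\|B_2J^T\|_2^2\le3\tau^2/\kappa.$$
Condition on such a $J$. By [8, Propositions 10.1 and 10.2], a fixed matrix $A$ satisfies $\mathbb E\|A\Gamma\|^2=2\kappa\|A\|^2$ and $\mathbb E\|A\Gamma\|_2\le\sqrt{2\kappa}\|A\|_2+\|A\|$. Also, the pseudoinverse of a standard Gaussian matrix with $2\kappa$ columns and at most $\kappa$ rows has expected spectral norm at most $e\sqrt{2/\kappa}$. Markov's inequality gives, with probability at least $1-3\delta/4$,
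$$\|B_2\Omega\|\le\frac{C\sqrt\kappa\,\tau}\delta,\qquad\|B_2\Omega\|_2\le\frac{C\tau}\delta,\qquad\|(V^T\Omega)^+\|_2\le\frac C{\delta\sqrt\kappa}.$$
Almost surely, $V^T\Omega$ has full row rank. Both claims then follow from
$$(I-P)B=(I-P)\big(B_2-B_2\Omega(V^T\Omega)^+V^T\big).\qquad\square$$

## 3. One-pass TT approximation from shared measurements

In this section, we separate the problem into two tasks. If good subspaces for the modes are known, then a sketch whose size is independent of $n$ is enough (Section 3.1). Finding the subspaces is the expensive task, and it is there that measurements are shared (Sections 3.2 and 3.3).

### 3.1. Coarse sketches

The next construction combines the mode-wise least squares step of streaming Tucker approximation [18] with the sketches of [9]. We compare its output with the product of orthogonal projectors studied in [16].

**Lemma 3.1.** *There is a linear sketch, of size polynomial in $d,r,h,R,1/\eta,1/\delta$, with the following property. Let $\mathcal Z$ be within $\tau$ of $\mathbb T_r$. Let $K_1,\dots,K_d$ be orthogonal projectors of rank at most $h$ with $\|(I-\mathbf K)\mathcal Z\|\le2\tau$. Suppose that $\mathcal Z$ and the $K_j$ are independent of the randomness in the sketch. From the sketch and orthonormal bases $U_j$ of the ranges of the $K_j$, one can compute a tensor $\mathcal Y=\mathbf K\mathcal Y$ of polynomial TT rank such that, with probability at least $1-\delta$,*
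$$\|\mathbf K\mathcal Z-\mathcal Y\|\le2\tau,\qquad\|\mathbf K\mathcal Z-\mathcal Y\|_{[R]}\le\eta\tau.$$

We call this a *coarse sketch*. The projectors are needed only after it has been formed.

*Proof.* We invoke the lemmas of Section 2.3 a total of $d+2$ times, each with failure probability $\delta/(2d)$. All random maps are independent.

Let $G_j$ be standard DRMs on the modes and set $\mathcal Z^\circ=\mathbf G\mathcal Z$. By Lemma 2.3(a), $\mathcal Z^\circ$ is within $2\tau$ of $\mathbb T_r$. For $j<d$, choose $\Omega_j$ as in Lemma 2.4 for $Z_j^\circ$, with rank parameter $\kappa'$, and let $\Psi_j$ be a standard DRM on the first $j$ modes. Put $\Psi_0=\Omega_d=1$ and $F_j=Z_j^\circ\Omega_j$. The sketch consists of $\Psi_jF_j$ for $j<d$ and $(\Psi_{j-1}\otimes I)F_j$ for $j\le d$.

Let $O_j=F_j(\Psi_jF_j)^+\Psi_j$. Multiplying out shows that $\mathcal Y^\circ=O_1\cdots O_{d-1}\mathcal Z^\circ$ has first core $F_1$ and subsequent cores
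$$\big((\Psi_{j-1}F_{j-1})^+\otimes I\big)(\Psi_{j-1}\otimes I)F_j.$$
It can therefore be computed from the sketch.

Let $P_j$ be the orthogonal projector onto the range of $F_j$. Then
$$\mathcal Z^\circ-P_1\cdots P_{d-1}\mathcal Z^\circ=\sum_{j<d}P_1\cdots P_{j-1}(I-P_j)\mathcal Z^\circ.$$
The factor $P_1\cdots P_{j-1}$ multiplies the $j$th unfolding on the left by a contraction. By Lemma 2.4 and (2.1), the sum has Frobenius norm at most $Cd^3\tau/\delta^2$. For every $R'$, its $[R']$-norm is at most $Cd^3\tau\sqrt{R'/\kappa'}/\delta^2$.

When $\Psi_j$ is injective on the range of $F_j$, the operator $O_j$ is the one in Lemma 2.3(b). That lemma lets us replace $P_1\cdots P_{d-1}\mathcal Z^\circ$ by $\mathcal Y^\circ$, at the cost of an arbitrarily small multiple of $\tau$. Applied to $D_j=U_j(G_jU_j)^+$, it likewise lets us replace $\mathbf K\mathcal Z$ by $\mathbf D\mathcal Z^\circ$, with $\prod_j\|D_j\|_2\le2$.

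Consequently, for any prescribed $R'$ and $\eta'$, polynomial sketch sizes ensure that $\mathcal Y'=\mathbf D\mathcal Y^\circ$ satisfies
$$\|\mathbf K\mathcal Z-\mathcal Y'\|\le\Lambda\tau,\qquad\|\mathbf K\mathcal Z-\mathcal Y'\|_{[R']}\le\eta'\tau,\qquad\Lambda=Cd^3/\delta^2.$$
Here $\Lambda$ does not depend on $R'$ or $\eta'$. We may assume $R\ge r$. Choose $\ell\ge2r$ with $\sqrt{2dR/\ell}\,(\Lambda+1)\le\eta/2$, and then set $R'=\ell+R$ and $\eta'=\eta/2$. Let $\mathcal Y$ be the TTSVD of $\mathcal Y'$ with cap $\ell$. Since $\mathbf K\mathcal Z$ is within $\tau$ of $\mathbb T_r$, Lemma 2.1(b) gives the first claim and Lemma 2.1(a) gives the second. $\square$

Compression of the modes can be undone as far as low-rank correlations are concerned. The matrices in the next lemma appear only in the analysis.

**Lemma 3.2.** *Let $\mathcal Z$ be within $\tau$ of $\mathbb T_r$, and let $J_i$ be independent $p$-DRMs on some distinct modes. For $p$ large enough, with probability at least $1-\delta$, there are matrices $D_i$ such that*
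$$\prod_i\|D_i\|_2\le2,\qquad\Big\|\mathcal Z-\Big(\prod_iD_iJ_i\Big)\mathcal Z\Big\|_{[R]}\le\eta\tau.$$

*Proof.* Let $H_i$ contain the leading $h\ge2r^2$ left singular vectors of $Z_{(i)}$, or all of them if there are fewer. Put $P_i=H_iH_i^T$, so that $\|(I-P_i)\mathcal Z\|\le\tau$. Telescoping and using (2.1) and (2.2) gives $\|\mathcal Z-(\prod_iP_i)\mathcal Z\|_{[R]}\le dR\tau\sqrt{2/h}$. Choose $h$ to make this at most $\eta\tau/2$, and apply Lemma 2.3(b) with accuracy $\eta/(2d)$. $\square$

### 3.2. Refining all modes at once

We first show that $m$ measurements estimate a tall array of coefficients with squared spectral error of order $n/m$. The array can be selected after the measurements are taken, as long as the selection is independent of them.

**Lemma 3.3.** *Let $g_1,\dots,g_m$ be independent sign trains, where $m\ge n$. Fix a tensor $\mathcal Z$ and orthonormal tensors $\mathcal W_{ab}$ for $a\le n$ and $b\le q$. Define*
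$$A_{ab}=\langle\mathcal Z,\mathcal W_{ab}\rangle,\qquad\hat A_{ab}=\frac1m\sum_{s=1}^m\langle g_s,\mathcal Z\rangle\langle g_s,\mathcal W_{ab}\rangle.$$
*With probability at least $1-\delta$, we have $\|\hat A-A\|_2^2\le C\|\mathcal Z\|^2(n+q^2/\delta)/m$.*

*Proof.* Normalize $\|\mathcal Z\|=1$ and write $\Xi=\hat A-A=m^{-1}\sum_s\Xi_s$, with independent centered summands. Lemma 2.2 and Cauchy–Schwarz give $\mathbb E\langle\Xi_1,B\rangle^4\le C\|B\|^4$ for every matrix $B$. It follows that
$$\|\mathbb E\,\Xi_1^T\Xi_1\|_2\le Cn,\qquad\mathbb E\|\Xi_1\|^4\le Cn^2q^2,\qquad\mathbb E\|\Xi_1^T\Xi_2\|^2\le Cnq^2.$$
For the last bound, condition on $\Xi_2$ and sum over the $q^2$ pairs of columns.

Split $\Xi^T\Xi=m^{-2}\sum_{s,t}\Xi_s^T\Xi_t$ into the terms with $s=t$ and those with $s\ne t$. Terms belonging to different unordered pairs are uncorrelated, so
$$\mathbb E\big\|\Xi^T\Xi-m^{-1}\mathbb E\,\Xi_1^T\Xi_1\big\|^2\le C\Big(\frac{n^2q^2}{m^3}+\frac{nq^2}{m^2}\Big)\le\frac{Cnq^2}{m^2}. \tag{3.1}$$
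Markov's inequality gives $\|\Xi\|_2^2\le C(n+q\sqrt{n/\delta})/m$, which implies the claim. $\square$

We now describe a *round* with weight $0<\gamma\le1/2$. Draw independent standard $p$-DRMs $G_j$ and set
$$S_j=\begin{bmatrix}\sqrt\gamma\,I_n\\\sqrt{1-\gamma}\,G_j\end{bmatrix},\qquad\mathcal Z=\mathbf S\mathcal X.$$
The sketch for the round consists of a coarse sketch of $\mathcal Z$ and $m$ further measurements $\langle g_s,\mathcal Z\rangle$ by independent sign trains. Algorithm 1 uses it to enlarge $d$ given subspaces.

> **Algorithm 1.** Refine: enlarge the subspaces of all modes from the sketch of one round.
>
> **Input:** The sketch, orthogonal projectors $P_1,\dots,P_d$ on $\mathbb R^n$, and integers $\kappa,\ell$.
>
> **Output:** Orthogonal projectors $P_j'\succeq P_j$.
>
> 1. Set $K_j=\operatorname{diag}(P_j,I_p)$, and recover $\mathcal Y\approx\mathbf K\mathcal Z$ by Lemma 3.1.
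> 2. Run TTSVD on $\mathcal Y$ with cap $\ell$ from the left, obtaining $\Pi_j$. Run it on $\mathcal Y$ from the right, obtaining $\Pi_j'$ on modes $j,\dots,d$, with $\Pi_{d+1}'=I$.
> 3. For each $j$, regard $\Theta_j=\Pi_{j-1}\Pi_{j+1}'$ as a projector on the modes other than $j$. Let $V_j$ be the product orthonormal basis of its range, which has at most $\ell^2$ columns.
> 4. For each $j$, form the matrix $\hat A_j$ of Lemma 3.3 for $\mathcal Z-\mathcal Y$. Here $\mathcal W_{ab}$ is $(e_a,0)$ in mode $j$, tensored with column $b$ of $V_j$.
> 5. Obtain $P_j'$ by adding the leading $\kappa$ left singular vectors of $(I-P_j)\hat A_j$ to the range of $P_j$, omitting those with singular value zero.

The next theorem says that the directions still missing after a round have little correlation with any low-rank tensor. Its bound on the sum over all $d$ modes has no factor of $d$.

**Theorem 3.4.** *Let $\mathcal X$ be within $\tau$ of $\mathbb T_r$, and let $k\ge1$. Let the $P_j$ be fixed orthogonal projectors of rank at most $h$. Put $N_j=I-\gamma(I-P_j)$, and assume that*
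$$\langle\mathcal X,(I-\mathbf N)\mathcal X\rangle\le2\tau^2. \tag{3.2}$$
*The parameters of the round can be chosen from $d,n,r,h,\kappa,\delta$ alone so that its sketch has size $dn\kappa+\mathrm{poly}(d,r,h,\kappa,1/\delta)$ and the following holds with probability at least $1-\delta$. There are numbers $\beta_j$ with*
$$\sum_{j=1}^d\beta_j^2\le\frac{Ck\tau^2}{\gamma\kappa}$$
*such that $|\langle\mathbf N^{1/2}\mathcal X,\mathcal W\rangle|\le\beta_j\|\mathcal W\|$ whenever $\mathcal W\in\mathbb T_r$, $\operatorname{rank}W_{(j)}\le k$, and $P_j'\mathcal W=0$.*

*Proof.* Set
$$\delta'=\frac\delta{6d},\qquad\eta=(d\kappa)^{-1/2},\qquad\ell=2d^2r\kappa,\qquad R=\ell+r,\qquad m=d\kappa\lceil n+\ell^4/\delta'\rceil.$$
Choose $p$ large enough for Lemmas 2.3(a) and 3.2. Then choose the coarse sketch for projectors of rank at most $h+p$. We use fewer than $6d$ events, each with failure probability at most $\delta'$.

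Since $N_j=\gamma P_j+(1-\gamma)I$, property (2.5) shows that both $S_j$ and $J_j=K_jS_jN_j^{-1/2}$ are $p$-DRMs. We regard $J_j$ as a map into the range of $K_j$. By construction,
$$\mathbf K\mathcal Z=\mathbf J\mathbf N^{1/2}\mathcal X. \tag{3.3}$$

*The residual is small.* By Lemma 2.3(a), $\mathcal Z$ is within $2\tau$ of $\mathbb T_r$. Decompose $(I-\mathbf K)\mathcal Z$ into the orthogonal terms $K_1\cdots K_{j-1}(I-K_j)\mathcal Z$. Up to padding mode $j$ with zeros, term $j$ is the image of
$$\sqrt\gamma\,N_1^{1/2}\cdots N_{j-1}^{1/2}(I-P_j)\mathcal X$$
under $J_1\cdots J_{j-1}S_{j+1}\cdots S_d$. Because $\gamma(I-P_j)=I-N_j$, the squared norms of these $d$ tensors sum to the left side of (3.2). Lemma 2.3(a) therefore gives $\|(I-\mathbf K)\mathcal Z\|^2\le8\tau^2$. Lemma 3.1 now applies with $2\tau$ in place of $\tau$, and yields
$$\|\mathbf K\mathcal Z-\mathcal Y\|\le4\tau,\qquad\|\mathbf K\mathcal Z-\mathcal Y\|_{[R]}\le2\eta\tau,\qquad\|\mathcal Z-\mathcal Y\|^2\le24\tau^2. \tag{3.4}$$

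*The measurements serve every mode.* Let $A_j$ be the matrix estimated by $\hat A_j$, and put $B_j=(I-P_j)A_j$. This matrix records a component of $\mathcal Z$ in the range of $(I-K_j)\prod_{i\ne j}K_i$. These ranges are mutually orthogonal and lie in the range of $I-\mathbf K$, so $\sum_j\|B_j\|^2\le8\tau^2$.

The tensor $\mathcal Y$ and the bases $V_j$ do not depend on the $g_s$. Thus Lemma 3.3 and (3.4) give $\|\hat A_j-A_j\|_2^2\le C\tau^2/(d\kappa)$ for every $j$. By Weyl's inequality,
$$\|(I-P_j')B_j\|_2\le\sigma_{\kappa+1}(B_j)+2\|\hat A_j-A_j\|_2.$$
Since $\sigma_{\kappa+1}(B_j)\le\|B_j\|/\sqrt\kappa$, we conclude that
$$\sum_j\|(I-P_j')B_j\|_2^2\le C\tau^2/\kappa. \tag{3.5}$$

*The bases $V_j$ miss little.* By (3.4), $\mathcal Y$ is within $6\tau$ of $\mathbb T_r$. Write
$$I-\Theta_j=(I-\Pi_{j-1})+(I-\Pi_{j+1}')\Pi_{j-1}.$$
The projector $\Pi_{j-1}$ does not increase the ranks of unfoldings $j,\dots,d-1$. Lemma 2.1(a) and its mirror image therefore give
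$$\|(I-\Theta_j)\mathcal Y\|_{[r]}\le12\tau\sqrt{2dr/\ell}=12\eta\tau. \tag{3.6}$$

Fix $j$, and let $\mathcal F=(\prod_{i\ne j}J_i)\mathbf N^{1/2}\mathcal X$. This tensor is independent of $J_j$, and it is within $2\tau$ of $\mathbb T_r$ by Lemma 2.3(a). Apply Lemma 3.2 to $\mathcal F$ and $J_j$. Together with (3.3) and (3.4), it gives a matrix $D$ acting on mode $j$ such that $\|D\|_2\le2$ and $\|\mathcal F-D\mathcal Y\|_{[R]}\le6\eta\tau$. The projector $I-\Theta_j$ commutes with $D$ and maps $\mathbb T_r$ into $\mathbb T_R$. Hence (3.6) implies
$$\|(I-\Theta_j)\mathcal F\|_{[r]}\le30\eta\tau. \tag{3.7}$$

*Return to the original tensor.* Apply Lemma 3.2 to $\mathbf N^{1/2}\mathcal X$ and the maps $J_i$ with $i\ne j$, obtaining matrices $D_i$. Take any unit-norm $\mathcal W$ as in the statement, and put $\mathcal W'=(\prod_{i\ne j}D_i^T)\mathcal W$. Then $\mathcal W'\in\mathbb T_r$, $\|\mathcal W'\|\le2$, and the column space of $W_{(j)}'$ lies in that of $W_{(j)}$. Using (3.7),
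$$
\begin{aligned}
|\langle\mathbf N^{1/2}\mathcal X,\mathcal W\rangle|
&\le|\langle\mathcal F,\mathcal W'\rangle|+\eta\tau\\
&\le|\langle F_{(j)}V_j,W_{(j)}'V_j\rangle|+61\eta\tau\\
&\le2\sqrt k\,\|(I-P_j')F_{(j)}V_j\|_2+61\eta\tau.
\end{aligned}
$$
The contribution of $\mathcal Y$ to $A_j$ is annihilated by $I-P_j$. Also, $(I-P_j)N_j^{1/2}=\sqrt{1-\gamma}\,(I-P_j)$. It follows that
$$(I-P_j)F_{(j)}V_j=\sqrt{(1-\gamma)/\gamma}\;B_j.$$
We can therefore take $\beta_j=2\sqrt{k/\gamma}\,\|(I-P_j')B_j\|_2+61\eta\tau$. The bound on $\sum_j\beta_j^2$ follows from (3.5) and $d\eta^2=1/\kappa$. $\square$

### 3.3. The SMTT algorithm

Condition (3.2) is easy to satisfy when $\gamma$ is small. We show that each round establishes it for a weight twice as large. Let $1\le k\le r^2$ and set
$$L=\lceil5\log_2d\rceil,\qquad\gamma_s=2^{s-L-1},\qquad\kappa=\lceil C_0k(L+1)/\epsilon\rceil,\qquad h=(L+2)\kappa,$$
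where $C_0$ is a sufficiently large absolute constant. Note that $\gamma_1\le d^{-5}$ and $\gamma_{L+1}=1$.

> **Algorithm 2.** SMTT: compute a TT approximant in one pass.
>
> **Input:** A stream of entries of $\mathcal X$, integers $r,k$, and an accuracy $\epsilon$.
>
> **Output:** An approximant $\tilde{\mathcal X}$ of TT rank at most $\ell_*=\lceil512dr/\epsilon\rceil$.
>
> 1. During the pass, accumulate the following with independent randomness:
>    - the matrices $X_{(j)}\Omega_j$ of Lemma 2.4, with parameter $\kappa$ and $\delta=1/(10d)$;
>    - one round sketch for each of $\gamma_1,\dots,\gamma_L$, with $\delta=1/(10L)$;
>    - a coarse sketch of $\mathcal X$, with $R=\ell_*+r$, $\eta=\epsilon/32$, and $\delta=1/10$.
> 2. Let $P_j^{(0)}$ be the orthogonal projector onto the range of $X_{(j)}\Omega_j$.
> 3. For $s=1,\dots,L$, obtain the $P_j^{(s)}$ from the $P_j^{(s-1)}$ by Algorithm 1, using the sketch for $\gamma_s$.
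> 4. Recover $\mathcal Y$ from the coarse sketch of $\mathcal X$ with $K_j=P_j^{(L)}$. Return its TTSVD with cap $\ell_*$.

Only step 1 reads the tensor. The rounds of refinement use the stored sketches.

**Theorem 3.5.** *Fix $\mathcal X$, and fix $\mathcal T\in\mathbb T_r$ whose matricizations have rank at most $k$. With probability at least $2/3$, Algorithm 2 returns a tensor of TT rank at most $\lceil512dr/\epsilon\rceil$ such that*
$$\|\mathcal X-\tilde{\mathcal X}\|^2\le(1+\epsilon)\|\mathcal X-\mathcal T\|^2.$$
*In particular, the choice $k=r^2$ gives (1.1).*

*Proof.* Put $\mathcal E=\mathcal X-\mathcal T$ and $\tau=\|\mathcal E\|$. We gradually shrink $\mathcal T$ into the computed subspaces. Let $w_0=\gamma_1$ and $w_s=\gamma_s$ for $s\ge1$, so that $w_0+\dots+w_s=\gamma_{s+1}$. Define
$$M_j^{(-1)}=I,\qquad M_j^{(s)}=M_j^{(s-1)}-w_s(I-P_j^{(s)}).$$
For each $j$, the projectors $P_j^{(s)}$ increase with $s$. Hence all these matrices commute, and
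$$0\preceq M_j^{(s)}\preceq I-\gamma_{s+1}(I-P_j^{(s)}). \tag{3.8}$$
We track the quantity
$$e_s=\langle\mathcal X,(I-\mathbf M^{(s)})\mathcal X\rangle-\langle\mathcal E,(I-\mathbf M^{(s)})\mathcal E\rangle,\qquad e_{-1}=0.$$
We claim that
$$e_s-e_{s-1}\le Ck\tau^2/\kappa,\qquad0\le s\le L. \tag{3.9}$$
For $C_0$ sufficiently large, (3.9) up to index $s$ implies $e_s\le\epsilon\tau^2/2$.

To prove the claim, fix $s$ and define the symmetric contractions
$$Q_j=\Big(\prod_{i<j}(M_i^{(s)})^{1/2}\Big)(I-P_j^{(s)})\Big(\prod_{i>j}(M_i^{(s-1)})^{1/2}\Big).$$
Telescoping over the modes gives $\mathbf M^{(s-1)}-\mathbf M^{(s)}=w_s\sum_jQ_j^2$. Consequently,
$$e_s-e_{s-1}=w_s\sum_j\Big(2\langle Q_j\mathcal X,Q_j\mathcal T\rangle-\|Q_j\mathcal T\|^2\Big). \tag{3.10}$$
A bound $\langle Q_j\mathcal X,Q_j\mathcal T\rangle\le\beta\|Q_j\mathcal T\|$ makes the $j$th summand at most $\beta^2$.

For $s=0$, Lemma 2.4 gives $\|(I-P_j^{(0)})X_{(j)}\|_2\le Cd^2\tau/\sqrt\kappa$. The $j$th matricization of $Q_j\mathcal T$ has rank at most $k$, so each summand is at most $Cd^4k\tau^2/\kappa$. Since $w_0\le d^{-5}$, (3.9) follows.

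Now let $s\ge1$, and suppose that (3.9) holds for the earlier indices. Let $N_j=I-\gamma_s(I-P_j^{(s-1)})$. By (3.8), $\mathbf M^{(s-1)}\preceq\mathbf N$, and so
$$\langle\mathcal X,(I-\mathbf N)\mathcal X\rangle\le e_{s-1}+\tau^2\le2\tau^2.$$
The randomness of round $s$ is independent of the earlier projectors. We can therefore apply Theorem 3.4 conditionally on them.

Take $\mathcal W=\mathbf N^{-1/2}Q_j^2\mathcal T$. It belongs to $\mathbb T_r$, its $j$th matricization has rank at most $k$, and $P_j^{(s)}\mathcal W=0$. In mode $j$, the factor of $\mathbf N^{-1/2}Q_j$ has norm at most $(1-\gamma_s)^{-1/2}\le\sqrt2$. The other factors are contractions because $M_i^{(s)}\preceq M_i^{(s-1)}\preceq N_i$. The conclusion of Theorem 3.4 holds for all admissible $\mathcal W$ simultaneously, so
$$\langle Q_j\mathcal X,Q_j\mathcal T\rangle=\langle\mathbf N^{1/2}\mathcal X,\mathcal W\rangle\le\sqrt2\,\beta_j\|Q_j\mathcal T\|.$$
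Thus (3.10) is at most $2\gamma_s\sum_j\beta_j^2\le Ck\tau^2/\kappa$, which proves (3.9).

Write $\mathbf M=\mathbf M^{(L)}$, $\mathbf P=\mathbf P^{(L)}$, and $\mathcal T^*=\mathbf M\mathcal T\in\mathbb T_r$. Since $\gamma_{L+1}=1$, (3.8) gives $0\preceq\mathbf M\preceq\mathbf P$, and hence $\mathbf P\mathcal T^*=\mathcal T^*$. Using $\mathbf M^2\preceq\mathbf M$,
$$\|\mathcal X-\mathcal T^*\|^2\le\|\mathcal X\|^2-2\langle\mathcal X,\mathbf M\mathcal T\rangle+\langle\mathcal T,\mathbf M\mathcal T\rangle=\tau^2+e_L\le(1+\epsilon/2)\tau^2.$$
In particular, $\|(I-\mathbf P)\mathcal X\|\le2\tau$, so Lemma 3.1 applies in step 4. It gives $\|\mathcal Y-\mathcal T^*\|\le4\tau$. Lemma 2.1(b) then yields
$$\|\mathbf P\mathcal X-\tilde{\mathcal X}\|^2\le\|\mathbf P\mathcal X-\mathcal T^*\|^2+\Big(\frac\epsilon{32}+\frac{\sqrt\epsilon}4\Big)^2\tau^2.$$
The last term is at most $\epsilon\tau^2/2$. Adding $\|(I-\mathbf P)\mathcal X\|^2$ to both sides proves the error bound. Steps 2, 3, and 4 each contribute at most $1/10$ to the failure probability. $\square$

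The same sketch determines an approximant of TT rank at most $r$. Let $\mathcal T'$ be a closest point of $\mathbb T_r$ to $\mathcal Y$ in the range of $\mathbf P$. Then $\|\mathcal T'-\mathcal T^*\|\le8\tau$, and
$$\|\mathcal X-\mathcal T'\|^2-\|\mathcal X-\mathcal T^*\|^2\le2\langle\mathbf P\mathcal X-\mathcal Y,\mathcal T^*-\mathcal T'\rangle\le\epsilon\tau^2/2.$$
Finding $\mathcal T'$ is a problem whose size is independent of $n$, but we do not claim to solve it in polynomial time.

## 4. Complexity analysis

In this section, we count the resources used by SMTT. We work in exact real arithmetic, with Gaussian sampling and with SVDs at their usual polynomial cost. A word holds a real number or an integer of $O(\log(ndr/\epsilon))$ bits. The stream is any sequence of additive updates to entries of $\mathcal X$ that is fixed independently of the algorithm's randomness. Below, $\mathrm{poly}$ stands for a polynomial in $d$, $r$, and $1/\epsilon$ only.

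**Theorem 4.1.** *In this model, Algorithm 2 can be implemented, with the guarantee of Theorem 3.5, using*
$$O\!\left(dnk\log^2(d)/\epsilon\right)+\mathrm{poly}$$
*words in total. Each update takes $n\cdot\mathrm{poly}$ operations, and the recovery takes time polynomial in $n,d,r,1/\epsilon$. The TT cores are returned as products $\mathcal H_j\times_2U_j$, where $U_j$ has $n$ rows and at most $h$ columns, and $\mathcal H_j$ has $\mathrm{poly}$ entries.*

*Proof.* We treat the three uses of memory in turn.

*Sketches.* The initial range finders store $2dn\kappa$ numbers. Each of the $L$ rounds stores $dn\kappa+\mathrm{poly}$ numbers, and the last coarse sketch stores $\mathrm{poly}$ numbers. Since $L\kappa=O(k\log^2(d)/\epsilon)$, the total is as claimed.

An update is a multiple of $e_{i_1}\otimes\cdots\otimes e_{i_d}$. Its images under the mode-wise maps are rank-one tensors with $\mathrm{poly}$ nonzeros in each factor. Contracting such a tensor with a sign train takes $\mathrm{poly}$ time and workspace. This gives the update cost.

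*Randomness.* The Gaussian matrices have $\mathrm{poly}$ entries and are stored. The signs enter the analysis only through (2.3) and (3.1). These are expectations of polynomials of degree at most eight in the signs at any one core position.

Within each DRM, and within each list $g_1,\dots,g_m$, we may therefore draw all signs at a given core position from an eight-wise independent family. Different positions and different maps use independent families. Each family is generated by a random polynomial of degree at most seven over a binary field whose size is polynomial in $n,d,r,1/\epsilon$. The seeds occupy $\mathrm{poly}$ words, and signs are regenerated when needed.

*Recovery.* Store each $P_j$ through an orthonormal basis $U_j$. This takes at most $dnh$ words in total. Store $\mathcal Y$ and the $V_j$ in TT format in the coordinates of these bases, where their cores have $\mathrm{poly}$ entries. The products $\langle g_s,\mathcal Y\rangle$ and $\langle g_s,\mathcal W_{ab}\rangle$ can then be contracted in $n\cdot\mathrm{poly}$ time and $\mathrm{poly}$ workspace.

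We do not store $\hat A_j$. Instead, we generate its rows one at a time and accumulate $\hat A_j^T\hat A_j$ and $U_j^T\hat A_j$. These determine the singular values and right singular vectors of $(I-P_j)\hat A_j$. Generating the rows again gives the required $\kappa$ left singular vectors. All remaining operations involve arrays of $\mathrm{poly}$ size or the stored bases. $\square$

Every sketch in step 1 is linear. Processors with common seeds can therefore work on arbitrary parts of $\mathcal X$, including the sub-tensors of [16], and combine their results with one Reduce operation.

The leading term depends on $k$ rather than $r$. A tensor of CP rank $r$ has unfolding and matricization ranks at most $r$. SMTT therefore competes with any fixed CP approximant of rank $r$ using $O(dnr\log^2(d)/\epsilon)+\mathrm{poly}$ words, although its output is still in TT format.

## 5. The optimal number of measurements

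We now count measurements without restricting the recovery. A scheme consists of a random matrix $A\in\mathbb R^{m\times n^d}$ and a measurable, possibly randomized, map from $(A,A\mathcal X)$ to a tensor $\tilde{\mathcal X}$. It is *accurate* if (1.1) holds with probability at least $2/3$ for every fixed $\mathcal X$.

The upper bound combines a covering argument like that of [15] with a variant of Audibert's two-step estimator [2]. The second step is what gives the dependence $1/\epsilon$ on a nonconvex set.

**Theorem 5.1.** *There is an accurate scheme with $m\le Cdnr^2\log(d)/\epsilon$ whose output lies in $\mathbb T_{2r}$.*

*Proof.* Let $\mathbb S$ be the set of unit-norm tensors in $\mathbb T_{3r}$. Each has left-orthonormal cores, which we pad with zeros. The first $d-1$ cores, reshaped as matrices, have spectral norm at most one. The last has Frobenius norm at most one. Moving every core by at most $u/d$ within these unit balls moves the tensor by at most $u$. Thus $\mathbb S$ is covered by $(3d/u)^{9dnr^2}$ balls of radius $u\le1$. Dudley's inequality bounds its Gaussian width by $C\sqrt{dnr^2\log d}$.

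Let $\mathcal T$ be a best approximant in $\mathbb T_r$, and put $\mathcal E=\mathcal X-\mathcal T$ and $\tau=\|\mathcal E\|$. Give $A$ independent $N(0,1/m)$ entries. The matrix deviation inequality [19, Section 9.1] states that, over any bounded set,
$$\mathbb E\sup_x\big|\|Ax\|-\|x\|\big|\le Cm^{-1/2}\,\mathbb E\sup_x|\langle\xi,x\rangle|,$$
where $\xi$ is a standard Gaussian vector. Apply it to $\mathbb S$ and, if $\tau>0$, to $\mathcal E/\tau\pm\mathbb S$. By polarization, with probability at least $2/3$, every $\mathcal W\in\mathbb T_{3r}$ satisfies
$$\|A\mathcal W\|\ge(1-\eta)\|\mathcal W\|,\qquad|\langle A\mathcal E,A\mathcal W\rangle-\langle\mathcal E,\mathcal W\rangle|\le\eta\tau\|\mathcal W\|, \tag{5.1}$$
where $\eta=\sqrt\epsilon/50$.

Put $f(\mathcal W)=\|A\mathcal X-A\mathcal W\|^2$. Let $\mathcal T_1$ minimize $f$ over $\mathbb T_r$, and let $\mathcal T_2$ minimize
$$f\big((\mathcal T_1+\mathcal W)/2\big)+\tfrac18\|A(\mathcal T_1-\mathcal W)\|^2$$
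over $\mathcal W\in\mathbb T_r$. Both minima exist under (5.1). Return $\tilde{\mathcal X}=(\mathcal T_1+\mathcal T_2)/2$.

The parallelogram law gives $f((\mathcal T_1+\mathcal T)/2)\le f(\mathcal T)-\frac14\|A(\mathcal T_1-\mathcal T)\|^2$. Compare $\mathcal T_2$ with $\mathcal T$, and set $\mathcal W=\tilde{\mathcal X}-\mathcal T$. By Cauchy–Schwarz,
$$f(\mathcal T)-f(\tilde{\mathcal X})\ge\tfrac18\big(\|A(\mathcal T_1-\mathcal T)\|^2+\|A(\mathcal T_1-\mathcal T_2)\|^2\big)\ge\tfrac1{10}\|A\mathcal W\|^2.$$
Hence $2\langle A\mathcal E,A\mathcal W\rangle\ge1.1\|A\mathcal W\|^2\ge1.05\|\mathcal W\|^2$. Finally, (5.1) gives
$$\|\mathcal X-\tilde{\mathcal X}\|^2-\tau^2=\|\mathcal W\|^2-2\langle\mathcal E,\mathcal W\rangle\le2\eta\tau\|\mathcal W\|-0.05\|\mathcal W\|^2\le20\eta^2\tau^2\le\epsilon\tau^2.\qquad\square$$

For the lower bound, we use the Gaussian channel method of Price and Woodruff [13]. The logarithm appears because a product of $t$ unit vectors is determined to constant accuracy only if a typical factor is determined to accuracy of order $t^{-1/2}$.

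**Theorem 5.2.** *If $r\le n$, then every accurate scheme satisfies*
$$m\ge c\min\{dnr^2\log(d)/\epsilon,\ \epsilon n^d\}.$$
*Thus, when also $\epsilon^2\ge dnr^2\log(d)/n^d$, the optimal number of measurements is $\Theta(dnr^2\log(d)/\epsilon)$.*

*Proof.* Set $N=n^d$, $t=\lfloor d/3\rfloor$, and $\nu=nr^2-1$. Define $\theta>0$ by $4\pi e\theta^2=e^{-8}$, and let $c_1=\theta^2/400$. An accurate scheme has $m\ge1$, and we may assume that $m\le c_1\epsilon N$.

Let $\mathcal T_0$ be the tensor product of $t$ independent blocks, each uniform on the unit sphere of $\mathbb R^{r\times n\times r}\subseteq\mathbb R^{n\times n\times n}$. Use fixed unit vectors in any remaining modes. Let $\mathcal T=\mathbf O\mathcal T_0$, where the $O_j$ are independent Haar orthogonal matrices. Then $\mathcal T\in\mathbb T_r$, and its covariance matrix is $I/N$. Set $\mathcal X=\mathcal T+\mathcal E$, where $\mathcal E$ has independent $N(0,\sigma^2)$ entries and $\sigma^2=c_1/(\epsilon N)$.

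By averaging, we can fix $A$ and the recovery map so that the success probability on this distribution is at least $2/3$. We may also assume that $A$ has orthonormal rows.

*An accurate output locates $\mathcal T$.* Put $Q=I-A^TA$ and $u=Q(\mathcal T-\tilde{\mathcal X})$. Success implies $\|Q\mathcal E+u\|^2\le(1+\epsilon)\|\mathcal E\|^2$, and so
$$\|u\|^2+2\langle Q\mathcal E,u\rangle\le\epsilon\|\mathcal E\|^2+\|A\mathcal E\|^2.$$
Each of $\epsilon\|\mathcal E\|^2$, $\|A\mathcal E\|^2$, and $\|A\mathcal T\|^2$ has mean at most $c_1$. Each therefore exceeds $25c_1$ with probability at most $1/25$. The vector $u$ is independent of $Q\mathcal E$, and $\sigma^2\le c_1$. Hence $|\langle Q\mathcal E,u\rangle|\le5\sqrt{c_1}\|u\|$ except with probability at most $1/25$. With probability at least $1/2$, we obtain $\|u\|\le14\sqrt{c_1}$ and
$$\|\mathcal T-Q\tilde{\mathcal X}\|\le\|u\|+\|A\mathcal T\|\le\theta. \tag{5.2}$$

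*A fixed guess rarely locates $\mathcal T_0$.* Consider a ball of radius $\theta$ that meets the support of $\mathcal T_0$, and fix a point $\mathcal T_0'$ in the intersection. Let $a_i$ be the inner product of the $i$th blocks of $\mathcal T_0$ and $\mathcal T_0'$. Let $x_i\in\mathbb R^\nu$ be the component of the former block orthogonal to the latter. If $\mathcal T_0$ lies in the ball, then $\prod_i|a_i|\ge1-2\theta^2\ge1/2$, and
$$\sum_i\|x_i\|^2=\sum_i(1-a_i^2)\le-2\log(1-2\theta^2)\le8\theta^2.$$
Let $v_\nu$ be the volume of the unit ball in $\mathbb R^\nu$, so that $(4/\nu)^{\nu/2}\le v_\nu\le(2\pi e/\nu)^{\nu/2}$. The unit sphere in $\mathbb R^{\nu+1}$ has area at least $2v_\nu$, so the density of $x_i$ is at most $1/(v_\nu|a_i|)$. The probability of the ball is therefore at most
$$\frac{2v_{t\nu}(8\theta^2)^{t\nu/2}}{v_\nu^t}\le2(e^8t)^{-t\nu/2}=:\omega.$$

*The measurements carry little information.* The Gaussian channel bound on mutual information gives
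$$I(\mathcal T_0;A\mathcal X\mid\mathbf O)\le I(\mathcal T;A\mathcal X)\le\frac m2\log\Big(1+\frac1{N\sigma^2}\Big)\le\frac{m\epsilon}{2c_1}.$$
By (5.2), the event $\|\mathcal T-Q\tilde{\mathcal X}\|\le\theta$ has probability at least $1/2$. Its probability would be at most $\omega$ if $\mathcal T_0$ and $A\mathcal X$ were conditionally independent given $\mathbf O$. The data processing inequality for relative entropy now gives
$$\frac{m\epsilon}{2c_1}\ge\frac12\log\frac1\omega-\log2\ge\frac{t\nu}{16}(8+\log t)\ge c\,dnr^2\log d.$$
The final assertion follows from Theorem 5.1. $\square$

## References

[1] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh, *Oblivious sketching of high-degree polynomial kernels*, SODA, 2020.

[2] J.-Y. Audibert, *Progressive mixture rules are deviation suboptimal*, NIPS, 2007.

[3] C. Boutsidis, D. P. Woodruff, and P. Zhong, *Optimal principal component analysis in distributed and streaming models*, STOC, 2016.

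[4] A. Bucci and G. Verzella, *Randomized algorithms for streaming low-rank approximation in tree tensor network format*, arXiv:2412.06111.

[5] Z. Bujanović, D. Kressner, and H. Olić, *Stochastic trace estimation with tensor train random vectors*, arXiv:2606.15679.

[6] P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009.

[7] K. L. Clarkson and D. P. Woodruff, *Numerical linear algebra in the streaming model*, STOC, 2009.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

[9] D. Kressner, B. Vandereycken, and R. Voorhaar, *Streaming tensor train approximation*, SIAM J. Sci. Comput., 45 (2023).

[10] E. Liberty, *Simple and deterministic matrix sketching*, KDD, 2013.

[11] A. V. Mahankali, D. P. Woodruff, and Z. Zhang, *Near-linear time and fixed-parameter tractable algorithms for tensor decompositions*, arXiv:2207.07417.

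[12] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011).

[13] E. Price and D. P. Woodruff, *$(1+\epsilon)$-approximate sparse recovery*, FOCS, 2011.

[14] B. T. Rakhshan and G. Rabusseau, *Tensorized random projections*, AISTATS, 2020.

[15] H. Rauhut, R. Schneider, and Ž. Stojanac, *Low rank tensor recovery via iterative hard thresholding*, Linear Algebra Appl., 523 (2017).

[16] T. Shi, M. Ruth, and A. Townsend, *Parallel algorithms for computing the tensor-train decomposition*, arXiv:2111.10448.

[17] Z. Song, D. P. Woodruff, and P. Zhong, *Relative error tensor low rank approximation*, arXiv:1704.08246.

[18] Y. Sun, Y. Guo, C. Luo, J. Tropp, and M. Udell, *Low-rank Tucker approximation of a tensor from streaming data*, arXiv:1904.10951.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
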